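# The Dimension of the Efficient Outcome Set Governs the Approximation of Convex Multiobjective Programs, with an Application to Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of $p$ convex objectives with values in $[1,M]$ over a compact convex set, and let $m\ge1$ be the topological dimension of the efficient outcome set. We prove that, for every such problem, the smallest $\varepsilon$-Pareto set has $\Theta(\varepsilon^{-m})$ points. The proof rests on a Helly-type theorem: each efficient outcome solves a convex program in which at most $m$ objectives are constrained. We give an algorithm that does not know $m$ and generates an $\varepsilon$-Pareto set of at most $(epL/m)^m$ efficient points, where $L=\lceil\log_{1+\varepsilon}M\rceil$. For bounded $m$, it solves a number of convex programs that is polynomial in $p$, $\log M$ and $1/\varepsilon$. A variant, polynomial in $M$ instead of $\log M$, handles efficient sets that are only approximately of low dimension. As an application, products of arbitrarily many positive affine functions over a polytope admit a fully polynomial approximation scheme when $m$ is bounded. Given a bound on $m$, the geometric mean of the convex objectives can be approximately minimized by a randomized method whose number of convex programs does not depend on $p$.

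## 1. Introduction

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f_1,\dots,f_p$ be convex functions on $\mathbb R^n$. We study the convex multiobjective program

$$\operatorname{Min}\ f(x)=(f_1(x),\dots,f_p(x)),\quad\text{s.t. }x\in X,\tag{VP}$$

and the associated multiplicative program

$$\min\ \prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in X.\tag{CP}$$

Throughout, $1\le f_j\le M$ on $X$, where $M>1$. Positive objectives can always be scaled in this way. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Unless running time is mentioned, the cost of an algorithm is the number of convex programs that it solves exactly.

Write $Y=f(X)$. An outcome $y\in Y$ is *efficient* if no other $u\in Y$ satisfies $u\le y$. The efficient outcomes form the set $Y_E$. A set $S\subset Y$ is an *$\varepsilon$-Pareto set* if for every $y\in Y$ some $s\in S$ satisfies $s\le(1+\varepsilon)y$. Let $N(\varepsilon)$ be the least size of such a set.

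Thuy, Kim and Thien [1] treat both problems in the outcome space, with the aim of making the work depend on $p$ rather than $n$. The general guarantees for this approach are exponential in $p$. Papadimitriou and Yannakakis [2] bound $N(\varepsilon)$ by a quantity of order $(\varepsilon^{-1}\log M)^{p-1}$. The algorithms of Diakonikolas and Yannakakis [3] for general $p$ find nearly smallest sets, but first search a grid of exponential size. For maximization over a convex set, Compton et al. [4] remove the dependence on the range, with a bound that is still exponential in $p$. Problem (CP) is NP-hard for two linear factors [5], and the approximation schemes in [6, 7] require $p$ to be fixed.

When many objectives are related to one another, $Y_E$ may have dimension far below both $n$ and $p$. This need not make any objective redundant, so deleting objectives as in [8] may be of no help (Example 2.9). We show that the dimension itself determines the exponent. Let

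$$m=\dim Y_E$$

be the topological (covering) dimension. We assume nothing about smoothness or closedness of $Y_E$. The results fall into two groups.

**(i) Generating efficient points.** Every instance satisfies $N(\varepsilon)=\Theta(\varepsilon^{-m})$ as $\varepsilon\to0$, with constants depending on the instance. Moreover, every efficient point can be generated by constraining at most $m$ objectives (Theorem 2.3 and Corollary 2.4). For bounded $m$, Algorithm 1 finds an $\varepsilon$-Pareto set at a cost polynomial in $p$, $\log M$ and $1/\varepsilon$, without knowing $m$ (Theorem 2.7). For $M=3$, linear examples attain its bound on the number of points up to a factor $C^m$, with $C$ absolute. Theorem 2.8 covers efficient sets that have low dimension only at a given resolution, at a cost polynomial in $M$.

**(ii) Minimizing products.** For bounded $m$, problem (CP) can be solved within a factor $1+\varepsilon$ at a cost polynomial in $p$, $\log M$ and $1/\varepsilon$ (Theorem 3.2). Given an integer $d\ge\max\{m,1\}$, the geometric mean of the factors can be minimized within $1+\varepsilon$, with probability at least $1/2$, by solving at most $2(e\lceil4\varepsilon^{-1}\ln M\rceil)^d$ convex programs (Theorem 3.3).

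Two earlier results are closest to ours. Ward [9] and Ehrgott and Nickel [10] use Helly's theorem in the decision space to show that $n+1$ objectives suffice to decide weak efficiency. Eppstein and Löffler [11] consider a polyhedron whose bounded faces have dimension at most $d$. They show that each vertex is determined by a linear objective and $d$ defining inequalities. Their bounds depend on the number of inequalities describing that polyhedron, which for an outcome set can be exponential even when (VP) is linear.

Our Helly-type statement is a relative of Helly's topological theorem [12] and of Peleg's theorem that efficient sets of closed convex sets are contractible [13]. We give a direct fixed-point proof. The passage from Helly numbers to small sets of determining constraints is standard in generalized linear programming [14]. Section 3 also uses the sampling argument of [15, 16].

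Section 2 contains the dimension theorem, the algorithms for (VP) and examples. Section 3 treats (CP).

## 2. Generating Efficient Outcome Points for Problem (VP)

### 2.1. Theoretical Basis

A family of sets has *order at most $k$* if no point belongs to more than $k$ members. A set $Z\subset\mathbb R^p$ has $\dim Z\le d$ if every finite relatively open cover $(U_i)$ of $Z$ admits a relatively open cover $(V_i)$ of order at most $d+1$ with $V_i\subset U_i$. We use three standard facts [17]:

- Subsets of $\mathbb R^d$ have dimension at most $d$.
- Subsets of $\mathbb R^d$ with empty interior have dimension at most $d-1$.
- A separable metric space that is a countable union of closed subsets of dimension at most $d$ has dimension at most $d$.

In particular, $m\le p-1$.

The set

$$G=(Y+\mathbb R^p_+)\cap[1,M]^p$$

is compact and convex, and its efficient set is $Y_E$. A *lower set* is a compact convex set $C\subset G$ that contains every point of $G$ lying below one of its points. A nonempty lower set has a unique point of least norm, and this point belongs to $Y_E$.

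A *bound* is a pair $(j,\tau)$, read as the inequality $y_j\le\tau$. A finite set $F$ of bounds is *attainable* if some point of $G$ satisfies all of them. In that case, let $r(F)$ be the point of least norm that does so. It is the common outcome of all optimal solutions of the convex program

$$\min\ \sum_{j=1}^p f_j(x)^2,\quad\text{s.t. }x\in X,\quad f_j(x)\le\tau\ \text{ for }(j,\tau)\in F.\tag{$Q(F)$}$$

If $F'\subset F$, then $\|r(F')\|\le\|r(F)\|$, and uniqueness gives

$$\|r(F')\|=\|r(F)\|\iff r(F')=r(F)\iff r(F')\text{ satisfies }F.\tag{2.1}$$

For $J\subset\{1,\dots,p\}$, $y\in G$ and $\eta>0$, put

$$R_J(y,\eta)=r(\{(j,y_j+\eta):j\in J\}).$$

We omit $J$ when it contains all indices. Thus $R(y,\eta)\in Y_E$ and $R(y,\eta)\le y+\eta\mathbf 1$.

**Lemma 2.1.** *If $\|y-y'\|_\infty+|\eta-\eta'|\le\theta\le\min\{\eta,\eta'\}$, then*

$$\|R_J(y,\eta)-R_J(y',\eta')\|^2\le\frac{2pM^2\theta}{\min\{\eta,\eta'\}}.$$

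*In particular, $R_J$ is continuous on $G\times(0,\infty)$.*

*Proof.* Denote the two points by $u,u'$, and put $t=\theta/\min\{\eta,\eta'\}$. For $j\in J$,

$$(1-t)u_j+ty'_j\le y'_j+(1-t)(\eta'+\theta)\le y'_j+\eta'.$$

Hence $(1-t)u+ty'$ is feasible for the problem defining $u'$. The optimality condition for a point of least norm gives

$$\langle u',u-u'\rangle+t\langle u',y'-u\rangle\ge0.$$

Adding the symmetric inequality, we obtain

$$\|u-u'\|^2\le t\bigl(\langle u',y'-u\rangle+\langle u,y-u'\rangle\bigr)\le2pM^2t.\qquad\square$$

The next lemma connects the topology of $Y_E$ with the convexity of $G$.

**Lemma 2.2.** *Let $C_1,\dots,C_q\subset G$ be convex, and let $\eta>0$. For each $J\subset\{1,\dots,q\}$ with $|J|\le d+1$, let $a_J\in G$ belong to $C_j$ for all $j\in J$. Let $T$ be the union of the sets $\operatorname{conv}\{a_{J_0},\dots,a_{J_l}\}$ over all chains $J_0\subset\dots\subset J_l$ of such index sets.*

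*Suppose that $V_1,\dots,V_q$ are open in $Y_E$, have order at most $d+1$, and cover $R(T,\eta)$. Then there are $j$ and $y\in C_j$ with $R(y,\eta)\in V_j$.*

*Proof.* For $z\in Y_E$, define

$$\varphi_j(z)=\min\{1,\ \kappa\operatorname{dist}(z,Y_E\setminus V_j)\},$$

where the distance to the empty set is infinite. The set $R(T,\eta)$ is compact, so we can choose $\kappa$ such that $\max_j\varphi_j=1$ on it.

For fixed $z$, the sets $J(z,t)=\{j:\varphi_j(z)>t\}$, $0<t<1$, are nested and have at most $d+1$ elements. Consequently

$$g(z)=\int_0^1a_{J(z,t)}\,dt$$

belongs to $T$. The map $g$ is continuous, since $J(z,t)$ and $J(z',t)$ differ only for $t$ in a set of measure at most $\sum_j|\varphi_j(z)-\varphi_j(z')|$.

By Brouwer's theorem, the map $y\mapsto g(R(y,\eta))$ has a fixed point $y\in G$. This point lies in $T$. Hence $z=R(y,\eta)$ satisfies $\varphi_j(z)=1$ for some $j$, and so $z\in V_j$. Every set $J(z,t)$ contains this $j$. Therefore $y=g(z)\in C_j$. $\square$

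For $0<\varepsilon\le1$, define a grid of bounds by

$$L=\lceil\log_{1+\varepsilon}M\rceil,\qquad H_\varepsilon=\{(j,(1+\varepsilon)^i):1\le j\le p,\ 1\le i\le L\}.$$

For $y\in G$, let $F_y$ consist of the bounds in $H_\varepsilon$ that $y$ satisfies. Each interval $[y_j,(1+\varepsilon)y_j]$ contains a grid level, so

$$r(F_y)\le(1+\varepsilon)y.\tag{2.2}$$

**Theorem 2.3.** *For every integer $d\ge0$, the following statements about (VP) are equivalent.*

*(a) $\dim Y_E\le d$.*

*(b) A finite family of lower sets has a common point whenever each subfamily of at most $d+1$ members has one.*

*(c) Every attainable set $F$ of bounds has a subset $F'$ with $|F'|\le d$ and $r(F')=r(F)$.*

*(d) $N(\varepsilon)=O(\varepsilon^{-d})$ as $\varepsilon\to0$.*

*(e) $\liminf_{\varepsilon\to0}\varepsilon^{d+1}N(\varepsilon)=0$.*

*Proof.* **(a) implies (b).** Let $C_1,\dots,C_q$ satisfy the hypothesis of (b). For $\eta>0$, consider the compact sets

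$$C_j^\eta=\{y\in G:y\le c+\eta\mathbf 1\text{ for some }c\in C_j\}.$$

Suppose that they have no common point. Then the sets $Y_E\setminus C_j^\eta$ cover $Y_E$. By (a), there is an open cover of $Y_E$ by sets $V_j\subset Y_E\setminus C_j^\eta$ of order at most $d+1$. Lemma 2.2 gives $j$ and $y\in C_j$ with $R(y,\eta)\notin C_j^\eta$. This contradicts $R(y,\eta)\le y+\eta\mathbf 1$.

Thus the sets $C_j^\eta$ have a common point for every $\eta>0$. A limit point of these common points, as $\eta\to0$, lies below a point of each $C_j$. It therefore belongs to every $C_j$.

**(b) implies (c).** Let $\phi$ be continuous, convex and nondecreasing on $G$. Write $\phi_F$ for its minimum over the points of $G$ satisfying $F$. We claim that

$$\phi_F=\max\{\phi_{F'}:F'\subset F,\ |F'|\le d\}.\tag{2.3}$$

Denote the right side by $t$. Consider the lower set $\{y\in G:\phi(y)\le t\}$ together with the lower sets defined by the individual bounds in $F$. A subfamily of at most $d+1$ members has a common point: this follows from the definition of $t$ if the first set is included, and from attainability otherwise. Hence (b) gives $\phi_F\le t$. The reverse inequality is clear. Now take $\phi=\|\cdot\|$ and use (2.1).

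**(c) implies (d), and (d) implies (e).** By (c) and (2.2), the points $r(F')$, for attainable $F'\subset H_\varepsilon$ with $|F'|\le d$, form an $\varepsilon$-Pareto set. There are $O(\varepsilon^{-d})$ of them. The second implication is immediate.

**(e) implies (c).** Suppose that (c) fails for $F$. Replace $F$ by an inclusion-minimal subset giving the same point $r(F)$. Then $k=|F|\ge d+1$, and the bounds concern distinct objectives. After renumbering, $F=\{(j,v_j):1\le j\le k\}$. By (2.1),

$$v_0:=\max_{1\le j\le k}\|r(F\setminus\{(j,v_j)\})\|<\|r(F)\|.$$

Put

$$\pi(y)=(\|y\|,y_1,\dots,y_k),\qquad P=\pi(G)+\mathbb R^{k+1}_+,$$

with coordinates numbered from $0$ to $k$. The set $P$ is closed and convex, and $v=(v_0,\dots,v_k)\notin P$. On the other hand, the points

$$c^0=\pi(r(F)),\qquad c^i=\pi(r(F\setminus\{(i,v_i)\}))\quad(1\le i\le k)$$

belong to $P$ and satisfy $c^i_l\le v_l$ whenever $l\ne i$. Choose $\kappa,A>0$ such that $v+2\kappa\mathbf 1\notin P$ and $c^i_i\le v_i+A$ for all $i$.

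For $\zeta\in[0,\kappa]^k$, let $b=v+(0,\zeta)+t\mathbf 1$, where $t$ is the least number for which this point lies in $P$. Then $t>\kappa$. There is a supporting vector $w\ge0$ with $\sum_iw_i=1$ and $\langle w,c-b\rangle\ge0$ for all $c\in P$. Taking $c=c^i$ gives $Aw_i-\kappa(1-w_i)\ge0$. Thus

$$w_i\ge\omega:=\frac{\kappa}{A+\kappa}\quad\text{for all }i.$$

Let $S$ be an $\varepsilon$-Pareto set, and put $\beta=\varepsilon\sqrt p\,M$. Choose $y\in G$ with $\pi(y)\le b$, and then $s\in S$ with $s\le(1+\varepsilon)y$. We have

$$\pi(s)\le b+\beta\mathbf 1,\qquad\langle w,\pi(s)-b\rangle\ge0.$$

It follows that $\|\pi(s)-b\|_\infty\le\beta/\omega$. Since $\zeta_j=b_j-b_0-v_j+v_0$, all vectors $\zeta$ assigned to the same $s$ lie in a cube of side $4\beta/\omega$. Comparing volumes gives

$$|S|\ge\left(\frac{\kappa\omega}{4\sqrt p\,M\varepsilon}\right)^k.$$

The constants $\kappa,\omega$ do not depend on $\varepsilon$, and $k\ge d+1$. Hence (e) fails.

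**(c) implies (a).** Define

$$Z=\bigcup_{|J|\le d}\ \bigcup_{k\ge1}R_J(G\times[1/k,1])\subset Y_E.$$

Each set in this union is compact. Projection onto the coordinates in $J$ is injective on the range of $R_J$. Indeed, two values of $R_J$ with equal $J$-coordinates are feasible for each other's defining problems, and hence coincide. Each compact set in the union therefore embeds in $\mathbb R^d$, so $\dim Z\le d$. By (c), $R(y,\eta)\in Z$ for all $y\in G$ and $0<\eta\le1$.

Let $(U_i)$ be a finite open cover of $Y_E$. On $Y_E$, put

$$\rho_i(y)=\min\{1,\operatorname{dist}(y,Y_E\setminus U_i)\},\qquad\rho(y)=\max_i\rho_i(y)>0.$$

These functions are $1$-Lipschitz. We construct a continuous map $\Psi:Y_E\to Z$ such that

$$\|\Psi(y)-y\|\le\rho(y)/4.\tag{2.4}$$

For $z\in Y_E$, the compact sets $\{u\in G:u\le z+2\eta\mathbf 1\}$ decrease to $\{z\}$ as $\eta\downarrow0$. Choose $\eta_z\in(0,1]$ so that the corresponding set lies within distance $\rho(z)/10$ of $z$. The function

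$$\eta(y)=\tfrac12\sup_{z\in Y_E}\bigl(\eta_z-\|y-z\|_\infty\bigr)$$

is continuous on $Y_E$, with values in $(0,1]$. Set $\Psi(y)=R(y,\eta(y))$.

For a given $y$, choose $z$ with $\eta_z-\|y-z\|_\infty>\eta(y)$. Both $y$ and $\Psi(y)$ lie below $z+2\eta_z\mathbf 1$. Hence $\|\Psi(y)-y\|\le\rho(z)/5$ and $\rho(y)\ge9\rho(z)/10$. This proves (2.4).

The open sets $W_i=\{z\in Z:\rho_i(z)>\rho(z)/2\}$ cover $Z$. Choose an open cover of $Z$ by sets $V_i\subset W_i$ of order at most $d+1$. If $\Psi(y)\in V_i$, then (2.4) gives

$$\rho_i(y)>\tfrac12\rho(\Psi(y))-\tfrac14\rho(y)\ge\tfrac18\rho(y)>0,$$

so $y\in U_i$. The sets $\Psi^{-1}(V_i)\subset U_i$ thus form an open cover of $Y_E$ of order at most $d+1$. $\square$

**Corollary 2.4.** *Every instance of (VP) satisfies $N(\varepsilon)=\Theta(\varepsilon^{-m})$ as $\varepsilon\to0$. Every efficient outcome equals $r(F)$ for a set $F$ of at most $m$ bounds.*

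*Proof.* The upper estimate is (d) with $d=m$. The lower estimate is trivial if $m=0$. Otherwise it follows from the failure of (e) for $d=m-1$. For $y\in Y_E$, apply (c) to the bounds $(j,y_j)$, $1\le j\le p$, which no other point of $G$ satisfies. $\square$

**Remark 2.5.** The preimages in $X$ of lower sets are convex, and they intersect exactly when the lower sets do. Helly's theorem therefore gives (b) with $d=n$, so $m\le\min\{n,p-1\}$. Theorem 2.3 identifies the least $d$ for which (b) holds. If $m=0$, then $Y_E=\{r(\emptyset)\}$. From now on we assume $m\ge1$.

The conclusion of [1] suggests approximating the outcome set by convex combinations of the generated points. Doing so halves the exponent, up to logarithms.

**Proposition 2.6.** *For $0<\varepsilon\le1/2$, there is a set $S\subset Y_E$ with*

$$|S|\le C(p,M)\,\varepsilon^{-m/2}\log^p(1/\varepsilon)$$

*such that every $y\in Y$ satisfies $z\le(1+\varepsilon)y$ for some $z\in\operatorname{conv}S$.*

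*Proof.* Put $\eta=\varepsilon/(pM+p+1)$ and $W=\{2^{-i}:0\le i\le\lceil\log_2(1/\eta)\rceil\}^p$. By the theorem of Bronshtein and Ivanov [18], a compact convex set in $\mathbb R^{m+1}$ contains $O(\eta^{-m/2})$ points whose convex hull is within Hausdorff distance $\eta$ of the set. The constant depends only on $m$ and the diameter.

Apply this to the image of $G$ under $y\mapsto(y_J,\langle v,y\rangle)$, for each $v\in W$ and each $J$ with $|J|=m$. For every chosen point, take a preimage in $G$ and an efficient point below it. These efficient points form $S$, which has the stated size.

Let $w\in[\eta,1]^p$, and let $y^*$ minimize $\langle w,\cdot\rangle$ on $G$. Choose $v\in W$ with $w\le v\le2w$. If $y\in G$ and $y\le y^*+\eta\mathbf 1$, then

$$\langle v-w,y^*-y\rangle\le\langle v-w,y^*+\eta\mathbf 1-y\rangle\le\langle w,y^*+\eta\mathbf 1-y\rangle\le p\eta.$$

Apply (2.3) with $\phi=\langle v-w,\cdot\rangle$. It gives a set $J$ of size $m$ such that $\langle v-w,y^*-y\rangle\le p\eta$ for every $y\in G$ with $y_J\le y^*_J+\eta\mathbf 1$. Some $z\in\operatorname{conv}S$ satisfies these $m$ bounds and also $\langle v,z-y^*\rangle\le\eta$. Adding the two inequalities yields $\langle w,z-y^*\rangle\le(p+1)\eta$.

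For arbitrary $w\in[0,1]^p$, raise the entries smaller than $\eta$ to $\eta$. This increases each weighted sum by at most $pM\eta$. Hence $\min_S\langle w,\cdot\rangle\le\min_G\langle w,\cdot\rangle+\varepsilon$. By separation, $y+\varepsilon\mathbf 1\in\operatorname{conv}S+\mathbb R^p_+$ for every $y\in G$. The claim follows because $y\ge\mathbf 1$. $\square$

### 2.2. The Algorithm

Call an attainable set $B$ of bounds a *basis* if no proper subset gives the same point $r(B)$. By Theorem 2.3, every basis has at most $m$ elements.

An attainable set $F$ can be reduced to a basis with the same point by solving $|F|$ further programs. Examine each bound once, and delete it if the point does not change. By monotonicity of the norm and (2.1), a retained bound cannot become dispensable later.

As in [1], each generated point in the following algorithm leads to at most $p$ successors. Here a successor is obtained by tightening one objective by one grid level.

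**Algorithm 1.**

*Step 1 (Initialization).* Choose $0<\varepsilon\le1$ and compute $r(\emptyset)$. Set $\mathcal B=\{\emptyset\}$, with $\emptyset$ unmarked.

*Step 2 (Iteration).* While $\mathcal B$ contains an unmarked basis $B$, mark it. For each objective $j$ on which $r(B)$ violates a bound of $H_\varepsilon$, perform the following substeps.

1. Let $c$ be the violated bound on objective $j$ with the largest level.
2. Solve $Q(B\cup\{c\})$. If it is infeasible, pass to the next objective.
3. Reduce $B\cup\{c\}$ to a basis $B'$. If $B'\notin\mathcal B$, insert it unmarked and store $r(B')$.

*Step 3 (Output).* Return $S=\{r(B):B\in\mathcal B\}$ and the corresponding solutions in $X$.

**Theorem 2.7.** *Algorithm 1 returns an $\varepsilon$-Pareto set of at most $(epL/m)^m$ efficient points. It solves at most*

$$1+p(m+2)(epL/m)^m$$

*convex programs. If $X$ is a polytope given by rational inequalities, the $f_j$ are rational affine functions and $\varepsilon$ is rational, then for bounded $m$ the running time is polynomial in the input length and $1/\varepsilon$. Here $p$ is part of the input.*

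*Proof.* The number of bases in $H_\varepsilon$ is at most

$$\sum_{i=0}^m\binom{pL}{i}\le(epL/m)^m.$$

Each basis is processed at most once, using at most $m+2$ programs per objective.

Fix $y\in Y$. Among the bases in the final list that are contained in $F_y$, choose $B$ with $\|r(B)\|$ largest. The empty basis ensures that there is one. Suppose that $r(B)$ violates some $(j,\tau)\in F_y$. The bound $c$ selected for $j$ has level at least $\tau$, so $c\in F_y$. Thus $B\cup\{c\}$ is attainable, and the algorithm obtains a basis $B'\subset F_y$. By (2.1), $\|r(B')\|>\|r(B)\|$, a contradiction. Hence $r(B)=r(F_y)$, and (2.2) applies.

In the linear case, $M$ can be computed by linear programming and has polynomial encoding length. Each $Q(F)$ is a convex quadratic program with rational data of size polynomial in the input length and $1/\varepsilon$. Such programs can be solved exactly in polynomial time [19]. $\square$

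### 2.3. Efficient Sets of Approximately Low Dimension

A very thin set can have large topological dimension. The following condition, a relative form of Urysohn width, ignores such thickness.

Call $Y_E$ *$(d,\delta)$-thin* if it has a finite open cover of order at most $d+1$ such that $u\le(1+\delta)u'$ for any two points $u,u'$ of the same member. For $\delta>0$, this holds, for example, if a continuous map sends $Y_E$ into a $d$-dimensional polyhedral complex and moves each point by at most $\delta/3$ in the maximum norm. To see this, pull back a cover of the image of order at most $d+1$ by open sets of diameter at most $\delta/3$.

Given $0\le d<p$ and $0<\varepsilon\le1$, put $K=\lceil2(d+1)pM^3/\varepsilon^3\rceil$. Let $S_{d,\varepsilon}$ consist of all points

$$R\Bigl(\sum_{i=0}^{d+1}\lambda_i\,r(F_i),\ \varepsilon\Bigr).\tag{2.5}$$

Here $F_0\subset\dots\subset F_{d+1}\subset H_\varepsilon$ are attainable with $|F_i|=i$, and the $\lambda_i$ are nonnegative multiples of $1/K$ with sum $1$.

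**Theorem 2.8.** *The set $S_{d,\varepsilon}\subset Y_E$ can be computed with at most $2(pL(K+1))^{d+1}$ convex programs. For fixed $d$, this is polynomial in $p$, $M$ and $1/\varepsilon$. If $Y_E$ is $(d,\delta)$-thin, then for every $y\in Y$ some $s\in S_{d,\varepsilon}$ satisfies*

$$s\le(1+\delta)(1+3\varepsilon)y.$$

*Proof.* There are at most $(pL)^{d+1}$ chains and $(K+1)^{d+1}$ weight vectors. Testing attainability and computing all points $r(F_i)$ takes at most $(pL+1)^{d+1}$ programs. This proves the count.

Fix $y\in Y$, and choose grid levels $b_j\in[y_j,(1+\varepsilon)y_j]$. In Lemma 2.2, take

$$\eta=\varepsilon,\qquad C_j=\{u\in G:u_j\le b_j\},\qquad a_J=r(\{(j,b_j):j\in J\}).$$

We claim that some $z\in R(T,\varepsilon)$ satisfies $z\le(1+\delta)(b+\varepsilon\mathbf 1)$.

Suppose not, and take a cover witnessing thinness. Each member $U$ meeting $R(T,\varepsilon)$ then has an index $j(U)$ such that $u_{j(U)}>b_{j(U)}+\varepsilon$ for all $u\in U$. Let $V_j$ be the union of these members with $j(U)=j$. The sets $V_j$ cover $R(T,\varepsilon)$ and have order at most $d+1$. Lemma 2.2 gives $j$ and $u\in C_j$ with $R(u,\varepsilon)\in V_j$. But the $j$th coordinate of $R(u,\varepsilon)$ is at most $b_j+\varepsilon$. This contradiction proves the claim.

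Every chain extends to a full chain, so $z$ has the form (2.5) with real weights. Round $\lambda_1,\dots,\lambda_{d+1}$ down to multiples of $1/K$, and add the surplus to $\lambda_0$. The first argument of $R$ moves by at most $(d+1)M/K\le\varepsilon^3/(2pM^2)$ in the maximum norm. By Lemma 2.1, the resulting point $s\in S_{d,\varepsilon}$ satisfies $\|s-z\|\le\varepsilon$. Therefore

$$s\le(1+\delta)(b+2\varepsilon\mathbf 1)\le(1+\delta)(1+3\varepsilon)y.\qquad\square$$

### 2.4. Examples

**Example 2.9 (Sharpness in $p$ and $\varepsilon$).** For $q\ge3$, let

$$X=\Bigl\{x\in\mathbb R^q_+:\sum_ix_i\le1\Bigr\},\qquad f_j(x)=2+\sum_ix_i-2x_j\quad(1\le j\le q).$$

Then $1\le f_j\le3$, and $f_i+f_j\ge4$ for $i\ne j$. If two coordinates of $x$ are positive, decreasing both by the same amount preserves their two objectives and improves all the others. Thus $Y_E$ lies in the $q$ segments $\{f(te^j):0\le t\le1\}$, where $e^j$ is the $j$th unit vector.

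These points are efficient, because each of their coordinates occurs in a tight inequality $f_i+f_j\ge4$. No objective is redundant: after $f_j$ is deleted, the origin dominates every $te^j$ with $t>0$.

Let $0<\varepsilon<1/3$. Consider the outcomes $f(te^j)$ with $t=1/2,\,1/2+4\varepsilon,\,1/2+8\varepsilon,\dots$ in $[1/2,1]$. There are at least $q/(8\varepsilon)$ of them. No $u\in Y$ approximates two of them within $1+\varepsilon$:

- For different indices $i,j$, this would give $u_i+u_j\le3(1+\varepsilon)<4$.
- For the same index $j$, it would give $u_i+u_j\le(1+\varepsilon)(4-4\varepsilon)<4$ for every $i\ne j$.

Now take $m$ independent copies, so that $p=mq$. The efficient set is a finite union of $m$-dimensional cubes. Taking products of the outcomes above gives

$$N(\varepsilon)\ge\left(\frac{p}{8m\varepsilon}\right)^m.$$

This matches the size bound in Theorem 2.7 up to a factor $C^m$.

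**Remark 2.10.** Proposition 2.3 of [1] asserts that a segment from an unattainable point of the initial box to its upper corner enters the attainable set at an efficient point. This can fail for $p\ge3$. In one copy of Example 2.9 with $q=3$, the segment from $(1,1,3)$ to $(\alpha,\alpha,\alpha)$, $\alpha>3$, enters at a point $(2,2,t)$ with $t>3$. That point is dominated by $f(0)=(2,2,2)$. This is why we use the programs $Q(F)$.

**Example 2.11 (Hausdorff dimension does not give the exponent).** Let $p\ge5$, let $\gamma(t)=(1+t,1+(1-t)^2)$, and let $c:[0,1]\to[1,2]^{p-2}$ be continuous and onto. Put

$$D_i=\operatorname{conv}\{(\gamma(t),c_i(t)):0\le t\le1\},$$

$$X=\{(x,z)\in\mathbb R^2\times\mathbb R^{p-2}:(x,z_i)\in D_i\text{ for all }i\}.$$

Take $f$ to be the identity. Each $\gamma(t)$ is efficient and extreme in $\operatorname{conv}\gamma([0,1])$. Hence $(\gamma(t),c(t))\in Y_E$. Thus $Y_E$ projects onto a cube and has Hausdorff dimension at least $p-2$.

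The functions $\hat c_i(x)=\min\{z_i:(x,z_i)\in D_i\}$ are convex, and every $(x,z)\in X$ lies above $(x,\hat c(x))\in X$. For a lower set $C$, the planar set $\{x:(x,\hat c(x))\in C\}$ is therefore convex. These planar sets intersect exactly when the lower sets do. Helly's theorem and Theorem 2.3 give $m\le2$ and $N(\varepsilon)=O(\varepsilon^{-2})$.

## 3. Application to Problem (CP)

Put $h(y)=\prod_jy_j$, and fix a minimizer $y^*$ of $h$ on $Y$. For $u\in Y$, define

$$D(u)=\sum_{j=1}^p\max\{0,\ln(u_j/y^*_j)\}.$$

Let $\hat u$ be an optimal outcome of the convex program

$$\min\ \sum_{j=1}^p f_j(x)/u_j,\quad\text{s.t. }x\in X.\tag{3.1}$$

This is the usual linearization step for the concave function $\ln h$. It turns a first-order error into a second-order one.

**Proposition 3.1.** *For every $u\in Y$,*

$$\ln\frac{h(\hat u)}{h(y^*)}\le\min\{D(u),\ 2\cosh D(u)-2\}.$$

*In particular, if $0<\varepsilon\le1$ and $D(u)\le\sqrt\varepsilon/2$, then $h(\hat u)\le(1+\varepsilon)h(y^*)$.*

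*Proof.* Put $t_j=\ln(y^*_j/u_j)$. Optimality in (3.1) gives

$$\ln\frac{h(\hat u)}{h(u)}\le\sum_j\Bigl(\frac{\hat u_j}{u_j}-1\Bigr)\le\min\Bigl\{0,\ \sum_j(e^{t_j}-1)\Bigr\}.$$

Also $0\le\ln(h(u)/h(y^*))=-\sum_jt_j\le D(u)$. This proves the first estimate. It also bounds $\ln(h(\hat u)/h(y^*))$ by $\sum_j\psi(t_j)$, where $\psi(t)=e^t-1-t$.

The negative $t_j$ sum to $-D(u)$, and the positive ones sum to at most $D(u)$. The function $\psi$ is convex and nonnegative with $\psi(0)=0$. It is therefore superadditive on each half-line, and

$$\sum_j\psi(t_j)\le\psi(D(u))+\psi(-D(u))=2\cosh D(u)-2.$$

Finally, $2\cosh D-2\le2D^2$ for $0\le D\le1$, and $\varepsilon/2\le\ln(1+\varepsilon)$. $\square$

### 3.1. A Deterministic Approximation Scheme

**Theorem 3.2.** *Let $0<\varepsilon\le1$, $\varepsilon'=1/\lceil2p/\sqrt\varepsilon\rceil$ and $L'=\lceil\log_{1+\varepsilon'}M\rceil$. Without knowing $m$, one can solve (CP) within a factor $1+\varepsilon$ using at most*

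$$1+\bigl(p(m+2)+1\bigr)(epL'/m)^m$$

*convex programs, where $L'=O(1+p\varepsilon^{-1/2}\ln M)$. For positive rational affine factors on a polytope given by rational inequalities, this is a fully polynomial approximation scheme on every class with bounded $m$. The number of factors may be part of the input.*

*Proof.* Run Algorithm 1 with tolerance $\varepsilon'$. Solve (3.1) for every output point, and return the best solution found. Some output point $u$ satisfies $u\le(1+\varepsilon')y^*$, so $D(u)\le p\varepsilon'\le\sqrt\varepsilon/2$. Apply Proposition 3.1 and Theorem 2.7. In the affine case, (3.1) is a linear program. $\square$

### 3.2. A Randomized Algorithm

For the product, it suffices to control the sum $D(u)$ rather than every coordinate of $u$. We can therefore replace the grid by a random sample of bounds.

**Algorithm 2.**

*Step 1 (Initialization).* Choose integers $d\ge m$ and $\ell\ge1$. Draw $d\ell$ independent bounds $(j,\tau)$. In each bound, $j$ is uniform in $\{1,\dots,p\}$ and, independently, $\ln\tau$ is uniform in $[0,\ln M]$.

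*Step 2 (Iteration).* For every set $F$ of at most $d$ sampled bounds, solve $Q(F)$. If it is feasible, solve (3.1) with $u=r(F)$.

*Step 3 (Output).* Return a solution $\bar x$ with the smallest product among those found.

**Theorem 3.3.** *If $d\ge m$, Algorithm 2 solves at most $2(e\ell)^d$ convex programs and has the following guarantees for $0<\varepsilon\le1$.*

*(i) If $\ell=\lceil4p\ln M/\sqrt\varepsilon\rceil$, then with probability at least $1/2$,*

$$h(f(\bar x))\le(1+\varepsilon)h(y^*).$$

*(ii) If $\ell=\lceil4\ln M/\varepsilon\rceil$, then with probability at least $1/2$,*

$$h(f(\bar x))^{1/p}\le(1+\varepsilon)h(y^*)^{1/p}.$$

*In case (ii), the bound on the number of programs depends on neither $p$ nor $n$.*

*Proof.* The count follows from $\sum_{i\le d}\binom{d\ell}{i}\le(e\ell)^d$.

Put $k=d\ell$, and denote the sample by $c_1,\dots,c_k$. Let $u=r(F^*)$, where $F^*$ consists of the sampled bounds satisfied by $y^*$. By Theorem 2.3(c), the algorithm generates $u$. This point depends measurably on the sample. Indeed, $u=\lim_{\eta\downarrow0}R(b,\eta)$, where $b_j$ is the least level for objective $j$ in $F^*$, or $M$ if there is none.

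Draw one more independent bound $c_{k+1}$. The $k+1$ bounds are distinct almost surely. Let $F$ consist of those satisfied by $y^*$. Let $E_i$ be the event that $c_i\in F$ and $r(F\setminus\{c_i\})$ violates $c_i$.

There is a set $B\subset F$ with $|B|\le m$ and $r(B)=r(F)$. If $c_i\notin B$, then $r(F\setminus\{c_i\})=r(F)$, so $E_i$ does not occur. Hence at most $m$ of these events occur. By symmetry,

$$\Pr(E_{k+1})\le\frac m{k+1}\le\frac1\ell.$$

Given the original sample, $E_{k+1}$ occurs exactly when the new bound $(j,\tau)$ satisfies $y^*_j\le\tau<u_j$. This has conditional probability $D(u)/(p\ln M)$. Therefore

$$\mathbb E\,D(u)\le\frac{p\ln M}{\ell}.$$

By Markov's inequality, $D(u)\le2p\ln M/\ell$ with probability at least $1/2$. In case (i), this gives $D(u)\le\sqrt\varepsilon/2$. In case (ii), it gives $D(u)/p\le\varepsilon/2\le\ln(1+\varepsilon)$. Proposition 3.1 proves both claims. $\square$

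Taking the best of $t$ independent runs reduces the failure probability to at most $2^{-t}$.

## 4. Conclusion

For positive convex objectives on a compact convex set, three integers coincide: the topological dimension of the efficient outcome set, the largest size of a basis of objective bounds, and the growth exponent of the smallest $\varepsilon$-Pareto set. When this integer is bounded, polynomially many convex programs suffice to approximate both (VP) and (CP), however many objectives there are.

We have not shown that the estimates in Proposition 2.6 and Theorem 2.8 are sharp. It remains open whether the logarithmic factors in the former are needed, and whether the latter can be made polynomial in $\log M$.
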